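\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\mathrm{res}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\eop}{\hfill$\square$\par\vspace{2ex}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\LARGE\textbf{A FOURTH MOMENT THEOREM FOR RANDOM MATRIX ENSEMBLES INDUCED BY SEQUENCES WITH SMALL GAPS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3ex}

\begin{abstract}
ABSTRACT. L\"obbe proved the semicircle law for the matrices
\[
X_N(n,m)=N^{-1/2}f(M_{n+m,1}x_1,M_{|n-m|,2}x_2),
\]
where $f$ is a normalised periodic function of bounded variation with vanishing marginals, under Hadamard's gap condition and a Diophantine condition. We replace Hadamard's condition by weak separation and growth conditions, which allow both sequences to grow as slowly as $\exp((\log n)^\gamma)$ with $\gamma>3$. For such sequences, and for $f$ with absolutely convergent Fourier series, we prove a fourth moment theorem: a weak limit of the mean eigenvalue distributions with second moment $1$ has fourth moment at least $2$, with equality only for the semicircle law. For $f=2\cos(2\pi x_1)\cos(2\pi x_2)$ we also find the sharp gap condition. The semicircle law holds in probability if both sequences satisfy $M_{n+1}/M_n\geq1+c_n/\sqrt n$ with $c_n\to\infty$, and it can fail for every constant $c_n=c$. Within our class of sequences it also holds whenever the first sequence is strictly convex. Under a two-term Diophantine condition both criteria extend to square integrable $f$. The fourth moment theorem is false if polynomial growth of any fixed degree is allowed.
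\end{abstract}

\vspace{3ex}

\section{Introduction}

\subsection*{Lacunary sequences}

Let $(M_n)_{n\geq0}$ be a strictly increasing sequence of positive integers and let $x$ be uniformly distributed on $[0,1)$. Salem and Zygmund \cite{SZ47} showed that under Hadamard's gap condition
\begin{equation}\label{had}
M_{n+1}/M_n\geq q>1
\end{equation}
the sums $(2/N)^{1/2}\sum_{n\leq N}\cos(2\pi M_nx)$ are asymptotically standard normal. Erd\H{o}s \cite{E62} determined how far the gaps may be reduced. The Central Limit Theorem remains true if
\begin{equation}\label{erd}
M_{n+1}/M_n\geq 1+\frac{c_n}{\sqrt n},\qquad c_n\to\infty,
\end{equation}
and no constant can take the place of $c_n$. For smaller gaps the answer depends on the arithmetic of the sequence. This range was studied by Berkes \cite{B78}, who used martingales, and by Murai \cite{M82}. If the cosine is replaced by a general periodic function, arithmetic matters already under (\ref{had}), by an example of Erd\H{o}s and Fortet (see \cite{K49}). Aistleitner and Berkes \cite{AB10} showed that in this case the Central Limit Theorem is governed by the number of solutions of the equations $aM_n-bM_{n'}=\nu$.

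Two questions run through this work. Which gap condition forces the limit law of the independent case? And what decides the matter when the gaps do not? We study both questions for eigenvalue distributions.

\subsection*{Random matrix ensembles}

By Wigner's theorem \cite{W58} the eigenvalue distribution of a suitably normalised symmetric matrix with independent entries tends to the semicircle law
\[
\sigma(dt)=\frac1{2\pi}\sqrt{4-t^2}\,\mathbf 1_{|t|\leq2}\,dt .
\]
The moments of $\sigma$ of order $2,4,6$ are $1,2,5$. G\"otze, Naumov and Tikhomirov \cite{GNT15} extended the theorem to entries satisfying martingale type conditions, and Chin \cite{C21} gave necessary and sufficient conditions for large classes of matrices with independent entries.

L\"obbe \cite{L14} introduced the following ensemble. Let $(M_{n,1})_{n\geq0}$ and $(M_{n,2})_{n\geq0}$ be strictly increasing sequences of positive integers. Let $f:\mathbb R^2\to\mathbb R$ be $\mathbb Z^2$-periodic with
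\begin{equation}\label{f}
\int_{[0,1)^2}f^2\,dx=1,\qquad \int_0^1f(t,y)\,dt=\int_0^1f(y,t)\,dt=0\quad\textnormal{for a.e. }y.
\end{equation}
For $x=(x_1,x_2)$ uniformly distributed on $[0,1)^2$ put
\begin{equation}\label{X}
X_N(n,m)=\frac1{\sqrt N}f(M_{n+m,1}x_1,M_{|n-m|,2}x_2),\qquad 1\leq n,m\leq N.
\end{equation}
We write $\mu_N$ for the empirical eigenvalue distribution of $X_N$ and $\bar\mu_N=\E\mu_N$ for its mean. Each $\bar\mu_N$ has second moment $1$, so these measures are tight. We say that \emph{the semicircle law holds} if $\mu_N\to\sigma$ weakly in probability.

In \cite{L14} it is shown by the moment method that $\bar\mu_N\to\sigma$ if $f$ has bounded variation, both sequences satisfy (\ref{had}), and the first satisfies a Diophantine condition. It is also shown there that the conclusion can fail for $M_{n,1}=M_{n,2}=2^n$. The analogue with independent inputs is the entrywise product of a random Hankel and a random Toeplitz matrix, for which the semicircle law is due to Bose and Mukherjee \cite{BM14}. Other deterministic rules for filling a matrix have been studied since. Adhikari, Lemm and Yau \cite{ALY21} use skew-shift orbits with an independent starting point for each row. Adhikari and Lemm \cite{AL22} prove a local law and universality for matrices filled with an orbit of the doubling map of length of order $N^2$. We are not aware of earlier results on (\ref{X}) for sequences of subexponential growth.

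\subsection*{Main results}

For a strictly increasing sequence of positive integers set
\[
D(N)=\max_{T>0}|\{0\leq n\leq N:T\leq M_n<2T\}|.
\]
We call the sequence \emph{admissible} if, for some $A>0$,
\begin{equation}\label{adm}
M_{n+1}/M_n\geq1+(n+2)^{-A}\quad\textnormal{for all }n\geq0,\qquad\textnormal{and}\qquad D(N)=o\big(N/\log^2N\big).
\end{equation}
This involves no arithmetic. It holds whenever $M_{n+1}/M_n\geq1+c_n(\log n)^2/n$ with $c_n\to\infty$. In particular it follows from (\ref{erd}), and it allows growth of order $\exp((\log n)^\gamma)$ for every $\gamma>3$.

\begin{theorem}\label{T1}
Let both sequences be admissible. Let $f$ satisfy (\ref{f}) and have an absolutely convergent Fourier series. Suppose that $\bar\mu_N\to\mu$ weakly along a subsequence and that $\int t^2\,d\mu=1$. Then
\[
\int t^4\,d\mu\geq2 ,
\]
with equality if and only if $\mu=\sigma$. In that case $\mu_N\to\sigma$ in probability along the subsequence.

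Hence the semicircle law holds if and only if every weak limit point of $(\bar\mu_N)$ has second moment $1$ and fourth moment $2$. In particular it holds if
\begin{equation}\label{four}
\limsup_{N\to\infty}\E\left[\frac1N\Tr\left(X_N^4\right)\right]\leq2 .
\end{equation}
\end{theorem}

Thus the arithmetic of the sequences cannot change the limit law without changing its second or fourth moment. Theorems of this type are known for quadratic forms (de Jong \cite{dJ87}), for Wiener chaos (Nualart and Peccati \cite{NP05}) and for Wigner chaos (Kemp, Nourdin, Peccati and Speicher \cite{KNPS12}). They are not true for structured matrices in general. The limit law of random Hankel matrices has moments $1,2,11/2$ of order $2,4,6$, see \cite{BDJ06}.

The proof also yields criteria which are easy to check. Put $\mathbf M(n,m)=(M_{n+m,1},M_{|n-m|,2})\in\mathbb Z^2$. Let $L_4(N)$ be the number of $(n,n',m,m')\in\{1,\ldots,N\}^4$ with $n\neq n'$, $m\neq m'$ and
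\begin{equation}\label{L4}
\mathbf M(n,m)+\mathbf M(n',m')=\mathbf M(n',m)+\mathbf M(n,m').
\end{equation}
For positive integers $a\neq b$ let
\[
L_2(N,a,b)=\max_{h,\nu\in\mathbb Z}|\{n:\ 0\leq n,n+h\leq N,\ aM_{n+h,1}-bM_{n,1}=\nu\}|.
\]
The counterpart of the trigonometric system is the function
\[
f_0(x_1,x_2)=2\cos(2\pi x_1)\cos(2\pi x_2).
\]

\begin{theorem}\label{T2}
Let both sequences be admissible.
\begin{itemize}
\item[(i)] If $L_4(N)=o(N^3)$, the semicircle law holds for $f=f_0$. If for some $\delta>0$ we have $L_4(N)=O(N^{3-\delta})$, and $D(N)=O(N^{1-\delta})$ for both sequences, then for $f=f_0$ we have $\mu_N\to\sigma$ for almost every $x$.
\item[(ii)] If $L_4(N)=o(N^3)$ and $L_2(N,a,b)=o(N)$ for all $a\neq b$, the semicircle law holds for every $f$ satisfying (\ref{f}).
\item[(iii)] We have $L_4(N)=o(N^3)$ if the first sequence satisfies (\ref{erd}). We have $L_4(N)=O(N^2)$ if the first sequence is strictly convex from some index on.
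\end{itemize}
\end{theorem}

Parts (ii) and (iii) contain the weak convergence statement of \cite{L14}, see Section \ref{exH}. The last theorem shows that (\ref{erd}) is sharp and that some growth beyond polynomial is needed in Theorem \ref{T1}.

\begin{theorem}\label{T3}
Let $f=f_0$ and $c>0$.
\begin{itemize}
\item[(i)] There is a sequence with $M_{n+1}/M_n\geq1+c/\sqrt n$ for all $n\geq1$ such that, for $M_{n,1}=M_{n,2}=M_n$, no subsequence of $(\bar\mu_N)$ converges to $\sigma$.
\item[(ii)] There are two strictly convex sequences with $M_{n+1,i}/M_{n,i}\geq1+c/n$ for large $n$ such that $\E[N^{-1}\Tr(X_N^4)]\to2$, but no subsequence of $(\bar\mu_N)$ converges to $\sigma$.
\end{itemize}
\end{theorem}

We do not know whether Theorem \ref{T1} holds in the range between polynomial growth and (\ref{adm}), nor whether it holds for all $f$ satisfying (\ref{f}).

Our hypotheses give us no control of high moments, and we do not use the moment method. We cut $X_N$ into antidiagonal strips. In the variable $x_1$ these are close to martingale differences, by the classical approximation of Philipp and Stout \cite{PS75} and Berkes \cite{B78}. This alone does not distinguish $X_N$ from a Hankel matrix. The main step, Lemma \ref{cov}, uses the oscillation in $x_2$ to show that the conditional covariance of a strip, applied to a matrix $H$, essentially depends on only $O(N)$ entries of $H$. We then follow the resolvent along the martingale while moving the spectral parameter, as in the method of characteristics (compare von Soosten and Warzel \cite{SW19}). This gives the semicircle law under a Lindeberg condition and a condition on the quadratic variation. Finally we show that the fourth moment of the limit law controls both conditions. For scalar martingales the idea of such a last step goes back to \cite{dJ87}.

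\section{Preliminaries}

We write $e(t)=e^{2\pi it}$ and $\tr=N^{-1}\Tr$. The operator norm is denoted by $\|\cdot\|$. For a random $N\times N$ matrix $H$ we put
\[
\tau(H)=\E\tr H,\qquad \|H\|_p=\tau(|H|^p)^{1/p}.
\]
These norms satisfy H\"older's inequality, and entrywise conditional expectations do not increase them. We also need the seminorm
\[
[H]=\sup_w\Big(\frac1N\sum_{n,m}w(n,m)\,\E|H(n,m)|^2\Big)^{1/2},
\]
where $w$ runs through all non-random weights with $0\leq w\leq1$ and $\sum_{n,m}w(n,m)\leq N$. Clearly
\begin{equation}\label{semi}
\E|\tr H|^2\leq[H]^2,\qquad [H]\leq\|H\|_2,\qquad [H]^2\leq\max_{n,m}\E|H(n,m)|^2 .
\end{equation}

We use three standard facts. By \emph{Schur's test}, the norm of a Hermitian matrix is at most its largest absolute row sum. By the \emph{Hoffman--Wielandt inequality}, the ordered eigenvalues of Hermitian matrices satisfy $\sum_i(\lambda_i(H)-\lambda_i(H'))^2\leq\Tr(H-H')^2$. The third is the \emph{matrix Azuma inequality} \cite[Theorem 7.1]{T12}. If $(Z_r)$ is a finite sequence of Hermitian $d\times d$ martingale differences and $Z_r^2\preceq B_r$ for non-random matrices $B_r$, then
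\begin{equation}\label{azuma}
\mathbb P\Big(\Big\|\sum_rZ_r\Big\|\geq t\Big)\leq2d\exp\Big(-\frac{t^2}{8\|\sum_rB_r\|}\Big).
\end{equation}

Let $\mathcal A_T$ denote averaging over the intervals $[l/T,(l+1)/T)$, where $T$ is a power of $2$. For integers $\nu\neq0$ we have
\begin{equation}\label{avg}
|\mathcal A_Te(\nu y)|\leq T/|\nu|,\qquad |\mathcal A_Te(\nu y)-e(\nu y)|\leq2\pi|\nu|/T .
\end{equation}
The next lemma is a matrix version of an argument of Chang, Wilson and Wolff \cite{CWW85}.

\begin{lemma}\label{trig}
Let $\Psi(y)$ be a Hermitian $d\times d$ matrix, $d\geq2$, whose entries are trigonometric polynomials $\sum_{\nu\neq0}c_{uv}(\nu)e(\nu y)$. Suppose that for every row $u$ and every $T>0$
\[
\sum_v\sum_\nu|c_{uv}(\nu)|\leq\alpha,\qquad\sum_v\sum_{T\leq|\nu|<2T}|c_{uv}(\nu)|\leq\beta .
\]
Then $\int_0^1\|\Psi(y)\|^2\,dy\leq C\alpha\beta\log d$ with an absolute constant $C$.
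\end{lemma}

\textit{Proof.} The matrices $Z_r=(\mathcal A_{2^r}-\mathcal A_{2^{r-1}})\Psi$, $r\geq1$, are martingale differences whose sum converges uniformly to $\Psi$. By (\ref{avg}),
\[
\sum_v|Z_r(u,v)|\leq\rho_r(u):=C\sum_{v,\nu}|c_{uv}(\nu)|\min\big(2^r/|\nu|,\,|\nu|/2^r\big).
\]
The hypotheses give $\rho_r(u)\leq C\beta$ and $\sum_r\rho_r(u)\leq C\alpha$. For a vector $\xi$ the Cauchy--Schwarz inequality yields
\[
|Z_r\xi|^2\leq C\beta\sum_{u,v}|Z_r(u,v)||\xi_v|^2\leq C\beta\sum_v\rho_r(v)|\xi_v|^2 .
\]
So (\ref{azuma}) applies to all partial sums with $B_r=C\beta\operatorname{diag}(\rho_r)$ and $\|\sum_rB_r\|\leq C\alpha\beta$. Integrating the tail bound proves the lemma.\eop

From now on, until the end of Section \ref{S4}, both sequences are admissible with a common exponent $A$, and $N$ is large. Let $D$ be the larger of the two values of $D(2N)$, and put
\[
\vartheta=(3N)^{-A},\qquad \eps=\big(D\log^2N/N\big)^{1/2}.
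\]
Then $\eps\geq N^{-1/2}$ and $\eps\to0$. As long as the indices do not exceed $2N$, both sequences satisfy
\begin{equation}\label{growth}
M_{r+1}\geq(1+\vartheta)M_r,\qquad M_{r+D}\geq2M_r .
\end{equation}
For either sequence consider expressions $\nu=aM_r+bM_{r'}$ with integers $1\leq|a|,|b|\leq N$ and $0\leq r,r'\leq2N$. We call such an expression \emph{resonant} if
\[
|\nu|<\tfrac14\vartheta\min(M_r,M_{r'}).
\]

\begin{lemma}\label{reso}
There is a constant $C$ depending only on $A$ with the following properties.
\begin{itemize}
\item[(i)] Given $a,b,r$, at most one $r'$ makes $\nu$ resonant, and it satisfies $|r-r'|\leq CD\log N$.
\item[(ii)] For each $T>0$ there is an interval $\mathcal R_T$ of at most $CD\log N$ integers which contains $\max(r,r')$ for every non-resonant expression with $T\leq|\nu|<2T$.
\end{itemize}
\end{lemma}

\textit{Proof.} If $r'<r''$ both give resonance, then $M_{r''}-M_{r'}<\vartheta M_{r''}/2$. This contradicts (\ref{growth}). Resonance also implies $1/(2N)\leq M_{r'}/M_r\leq2N$, so (\ref{growth}) gives the bound on $|r-r'|$.

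For (ii) suppose that $r\geq r'$. If $M_r\leq2NM_{r'}$, non-resonance gives $|\nu|\geq\vartheta M_r/(8N)$. Otherwise $|\nu|\geq M_r/2$. Since also $|\nu|\leq2NM_r$, we obtain $T/(2N)\leq M_r\leq16NT/\vartheta$. Now apply (\ref{growth}).\eop

\section{Proof of Theorem \ref{T1}}

In this section $f$ has an absolutely convergent Fourier series. The letter $C$ and the symbol $O$ stand for constants depending only on $A$ and $\sum_j|\hat f(j)|$. By (\ref{f}) we have $\hat f(j)=0$ if $j_1j_2=0$. Set
\[
J=\{j\in\mathbb Z^2:1\leq|j_1|,|j_2|\leq N\},\qquad p(x)=\sum_{j\in J}\hat f(j)e(j_1x_1+j_2x_2).
\]

\subsection*{The martingale}

Let $1\leq K\leq N$ be an integer and $g=D\lceil(A+30)\log_2(3N)\rceil$, so that $g\leq C\eps^2N$. For $1\leq k\leq K$ define
\[
I_k=\{s\in\mathbb Z:2N(k-1)/K+g<s\leq2Nk/K\},
\]
\[
X^{(k)}(n,m)=N^{-1/2}\,p(M_{n+m,1}x_1,M_{|n-m|,2}x_2)\,\mathbf 1_{n+m\in I_k}.
\]
We have $|I_k|\leq2N/K$, and at most $Kg$ integers in $[1,2N]$ belong to no $I_k$.

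For $0\leq k\leq K$ let $T_k$ be the least power of $2$ which is at least $N^{11}M_{\lfloor2Nk/K\rfloor,1}$. Let $\mathcal F_k$ be the $\sigma$-field generated by $x_2$ and $\lfloor T_kx_1\rfloor$. These fields increase with $k$. The conditional expectation $\E_k$ with respect to $\mathcal F_k$ is the average $\mathcal A_{T_k}$ in the variable $x_1$. By (\ref{growth}) and the choice of $g$,
\begin{equation}\label{scales}
\tfrac14\vartheta M_{s,1}\geq N^{10}T_{k-1},\qquad NM_{s,1}\leq N^{-10}T_k\qquad(s\in I_k).
\end{equation}
Define
\[
Y_k=(\E_k-\E_{k-1})X^{(k)},\qquad V_k=\E_{k-1}Y_k^2,\qquad S_k=\sum_{l\leq k}Y_l,\qquad Q_k=\sum_{l\leq k}V_l,
\]
with $S_0=Q_0=0$. The $Y_k$ are real symmetric martingale differences, and $Y_k(n,m)=0$ unless $n+m\in I_k$. By (\ref{avg}) and (\ref{scales}),
\begin{equation}\label{YX}
Y_k(n,m)=X^{(k)}(n,m)+O(N^{-10}).
\end{equation}
In particular all entries of $Y_k$ and $S_k$ are $O(N^{-1/2})$. The maps $x\mapsto(M_{s,1}x_1,M_{d,2}x_2)$ preserve Lebesgue measure modulo $1$, so counting the omitted entries gives
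\begin{equation}\label{XS}
\|X_N-S_K\|_2\leq\|f-p\|_{L^2}+C\sqrt K\eps .
\end{equation}

\subsection*{The conditional covariance}

Let $\Phi_k$ be the random linear map on $N\times N$ matrices given by
\[
\Phi_k(H)(n,n')=\sum_{m,m'}\Phi_k(n,n';m,m')H(m,m'),\qquad\Phi_k(n,n';m,m')=\E_{k-1}[Y_k(n,m)Y_k(n',m')].
\]
Thus $\Phi_k(H)=\E_{k-1}[Y_kHY_k]$ if $H$ is $\mathcal F_{k-1}$-measurable, and $\Phi_k(I)=V_k$.

\begin{lemma}\label{cov}
Let $H$ be a random matrix.
\begin{itemize}
\item[(a)] $\|V_k\|\leq C/K$ for every $x$.
\item[(b)] If $\tr H^*H\leq1$ for every $x$, then $\|\Phi_k(H)\|_2\leq C[H]/K+C\eps$.
\item[(c)] If $\tr|H|\leq1$ for every $x$, then $|\tau(HV_k)|\leq C[H]/K+C\eps$.
\item[(d)] If $u,v\in\mathbb C^N$ are $\mathcal F_{k-1}$-measurable vectors of length at most $1$, then $\E|u^TY_kv|^2\leq C\eps$.
\end{itemize}
\end{lemma}

\textit{Proof.} The kernel vanishes unless $n+m$ and $n'+m'$ lie in $I_k$. In that case (\ref{YX}) gives
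\begin{equation}\label{kernel}
\Phi_k(n,n';m,m')=\frac1N\sum_{j,j'\in J}\hat f(j)\hat f(j')\,\E_{k-1}[e(\nu_1x_1)]\,e(\nu_2x_2)+O(N^{-10}),
\end{equation}
where
\[
\nu_1=j_1M_{n+m,1}+j_1'M_{n'+m',1},\qquad\nu_2=j_2M_{|n-m|,2}+j_2'M_{|n'-m'|,2}.
\]
By (\ref{avg}) and (\ref{scales}) the terms with non-resonant $\nu_1$ contribute $O(N^{-10})$. Among the terms with resonant $\nu_1$, let $\Phi_k^\res$ collect those with resonant $\nu_2$ and let $\Phi_k^\osc$ collect the others. Both kernels are real, as one sees by changing the signs of $j$ and $j'$. Both are invariant under $(n,n')\leftrightarrow(m,m')$ and under $(n,m)\leftrightarrow(n',m')$. We regard kernels as $N^2\times N^2$ matrices with rows $(n,n')$ and columns $(m,m')$. The error $\Phi_k-\Phi_k^\res-\Phi_k^\osc$ has norm $O(N^{-8})$, and so has its value at $I$. It is therefore negligible in all four statements.

Fix $j,j'$. By Lemma \ref{reso}(i), resonance of $\nu_1$ determines each of the indices $n,n',m,m'$ from the other three. Moreover, for given $n$ there are at most $2N/K$ possible $m$. Hence the absolute row sums of the matrix $V_k(n,n')=\sum_m\Phi_k(n,n';m,m)$ are at most $C/K$. This proves (a).

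\emph{The oscillating part.} We claim that
\begin{equation}\label{osc}
\E\|\Phi_k^\osc\|^2\leq C\eps^2,\qquad\E\|\Phi_k^\osc(I)\|^2\leq C\eps^2 .
\end{equation}
Fix $x_1$. Both matrices are then Hermitian trigonometric polynomials in $x_2$ without constant term. It suffices to verify the hypotheses of Lemma \ref{trig} with $\alpha=C$ and $\beta=CD(\log N)/N$. For fixed $j,j'$, each row of either matrix contains at most $N$ terms, each of modulus at most $|\hat f(j)\hat f(j')|/N$. This gives $\alpha$. A term with $T\leq|\nu_2|<2T$ has $|n-m|\in\mathcal R_T$ or $|n'-m'|\in\mathcal R_T$. In the row $(n,n')$ of $\Phi_k^\osc$ the indices $m$ and $m'$ determine each other, so there are at most $CD\log N$ such terms. In the row $n$ of $\Phi_k^\osc(I)$ we have $m'=m$, the index $m$ determines $n'$, and $|n-n'|\leq CD\log N$ by Lemma \ref{reso}(i). So $|n-m|$ is within $CD\log N$ of the interval $\mathcal R_T$, and again there are at most $CD\log N$ such terms. This gives $\beta$ and proves (\ref{osc}).

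\emph{The resonant part.} Let $\Gamma(n,n';m,m')$ be the sum of $|\hat f(j)\hat f(j')|/N$ over the terms of $\Phi_k^\res(n,n';m,m')$. This kernel is non-random, has the same symmetries as $\Phi_k^\res$, and dominates $|\Phi_k^\res|$. We have
\begin{equation}\label{Gamma}
\sum_{m,m'}\Gamma(n,n';m,m')\leq\frac CK,\qquad\sum_{n',m'}\Gamma(n,n';m,m')\leq\frac CN .
\end{equation}
The first bound follows as in (a). For the second, note that $j,j',n,m$ determine both $n'+m'$ and $|n'-m'|$, which leaves at most two pairs $(n',m')$. Put $w(m,m')=\sum_{n,n'}\Gamma(n,n';m,m')$. At most $2N^2/K$ pairs satisfy $n+m\in I_k$, so (\ref{Gamma}) gives $w\leq C/K$ and $\sum w\leq CN/K$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{res}
\|\Phi_k^\res(H)\|_2^2\leq\frac CK\cdot\frac1N\sum_{m,m'}w(m,m')\,\E|H(m,m')|^2\leq\frac C{K^2}[H]^2 .
\end{equation}

Now (b) follows from (\ref{osc}) and (\ref{res}). So does (c), because
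\[
\tr(H\Phi_k^\res(I))=\tr\Phi_k^\res(H^T),\qquad|\tr(H\Phi_k^\osc(I))|\leq\|\Phi_k^\osc(I)\|\tr|H| .
\]
For (d) write
\[
\E_{k-1}|u^TY_kv|^2=\sum_{n,n',m,m'}\Phi_k(n,n';m,m')\,u_n\bar u_{n'}v_m\bar v_{m'} .
\]
The oscillating part contributes at most $\|\Phi_k^\osc\|$. For the resonant part, read $\Gamma$ as a symmetric matrix with rows $(n,m)$ and columns $(n',m')$. By Schur's test and the second bound in (\ref{Gamma}), this part contributes at most $C/N$.\eop

We shall often use the following consequence of (a). If $H$ is $\mathcal F_{k-1}$-measurable, then
\begin{equation}\label{HY}
\|HY_k\|_2^2=\tau(HV_kH^*)\leq CK^{-1}\|H\|_2^2 .
\end{equation}

\subsection*{The resolvent}

Let $\zeta_N(z)=\tr(X_N-zI)^{-1}$ and $\zeta(z)=\int(t-z)^{-1}d\sigma(t)$. For $\operatorname{Im}z>0$ we have $|\zeta|\leq1$ and $\zeta=-1/(z+\zeta)$. Using the spectral theorem, write
\[
Y_k=Y_k'+Y_k'',\qquad Y_k'=Y_k\mathbf 1_{[-1,1]}(Y_k),
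\]
and define the Lindeberg quantity $\Lambda\geq0$ by
\begin{equation}\label{Lambda}
\Lambda^2=\sum_{k=1}^K\big(\|Y_k'\|_4^4+\|Y_k''\|_2^2\big)=\sum_{k=1}^K\tau(\psi(Y_k)),\qquad\psi(t)=\min(t^2,t^4).
\end{equation}

\begin{lemma}\label{suff}
There is $\eta_0\leq C$ such that for $\operatorname{Im}z\geq\eta_0$
\[
\big(\E|\zeta_N(z)-\zeta(z)|^2\big)^{1/2}\leq C\big(\Lambda+\|Q_K-I\|_2+K^{-1}+K\sqrt\eps+\|f-p\|_{L^2}\big).
\]
\end{lemma}

\textit{Proof.} Put
\[
G_k=\big(S_k+\zeta Q_k-(z+\zeta)I\big)^{-1},\qquad\Delta_k=Y_k+\zeta V_k .
\]
By Lemma \ref{cov}(a) we have $\|Q_k\|\leq C$. So we can choose $\eta_0\geq1$ such that $G_k$ exists and $\|G_k\|\leq1$. Note that $G_0=\zeta I$. Abbreviate $G=G_{k-1}$ and set $R_k=-G\Delta_k(G_k-G)$. The identity $G_k-G=-G\Delta_kG_k$ gives
\begin{equation}\label{exp}
G_k-G=-G\Delta_kG+R_k,\qquad R_k=G\Delta_kG\Delta_kG-G\Delta_kR_k .
\end{equation}
With $\Delta_k'=Y_k'+\zeta V_k$ we have $\|\Delta_k'\|\leq C$ and
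\[
\|R_k\|_2\leq\|Y_k''(G_k-G)\|_2+\|\Delta_k'G(\Delta_k'+Y_k'')G_k\|_2\leq C\|Y_k''\|_2+\|\Delta_k'\|_4^2 .
\]
Consequently
\begin{equation}\label{R}
\sum_k\|R_k\|_2^2\leq C(\Lambda^2+K^{-3}).
\end{equation}
Since $\E_{k-1}Y_k=0$ and $V_k=\Phi_k(I)$, we obtain from (\ref{exp})
\begin{equation}\label{ito}
G_k-G=-GY_kG+(R_k-\E_{k-1}R_k)+G\,\Phi_k(G-\zeta I)\,G+F_k,
\end{equation}
where $F_k=\zeta^2GV_kGV_kG-G\,\E_{k-1}[\Delta_kR_k]$. We estimate the four terms in turn.

By Lemma \ref{cov}(d) and (\ref{semi}), $[GY_kG]\leq C\sqrt\eps$. The second terms are orthogonal for different $k$. By (\ref{R}) their partial sums have $\|\cdot\|_2$-norm at most $C(\Lambda+K^{-1})$. By Lemma \ref{cov}(b) the third term has $\|\cdot\|_2$-norm at most $C[G-\zeta I]/K+C\eps$. Finally, for $\mathcal F_{k-1}$-measurable $H$, (\ref{HY}) gives
\[
|\tau(H\Delta_kR_k)|\leq CK^{-1/2}\|H\|_2\|R_k\|_2 .
\]
By duality $\|\E_{k-1}[\Delta_kR_k]\|_2\leq CK^{-1/2}\|R_k\|_2$. Together with (\ref{R}) this yields $\sum_k\|F_k\|_2\leq C(\Lambda+K^{-1})$.

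Summing (\ref{ito}) we arrive at
\[
[G_k-\zeta I]\leq\frac CK\sum_{l<k}[G_l-\zeta I]+C\big(\Lambda+K^{-1}+K\sqrt\eps\big)\qquad(k\leq K).
\]
The discrete Gronwall inequality gives $[G_K-\zeta I]\leq C(\Lambda+K^{-1}+K\sqrt\eps)$. Moreover,
\[
\|G_K-(X_N-zI)^{-1}\|_2\leq\|X_N-S_K\|_2+\|Q_K-I\|_2 .
\]
The lemma now follows from (\ref{semi}) and (\ref{XS}).\eop

\subsection*{The fourth moment}

\begin{lemma}\label{nec}
Suppose that $\bar\mu_N\to\mu$ along a subsequence, $\int t^2d\mu=1$ and $\kappa=\int t^4d\mu<\infty$. Then for every fixed $K$, along this subsequence,
\[
\limsup_{N\to\infty}\Big(2\|Q_K-I\|_2^2+\frac{\Lambda^2}{32}\Big)\leq\kappa-2+CK^{-1/2}.
\]
\end{lemma}

\textit{Proof.} Throughout, $o(1)$ refers to $N\to\infty$ along the subsequence with $K$ fixed. Since $\tau(S_K^4)$ is not assumed to be bounded, we truncate first. By (\ref{XS}) and the Hoffman--Wielandt inequality, the mean eigenvalue distribution of $S_K$ tends to $\mu$, and $\tau(S_K^2)\to1=\int t^2d\mu$. Hence $\tau(\phi(S_K))\to\int\phi\,d\mu$ for every continuous $\phi$ of at most quadratic growth. For $\theta_B(t)=\max(-B,\min(t,B))$ we have
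\[
B^2\int(t-\theta_B(t))^2d\mu\leq\int_{|t|>B}t^4d\mu\to0\qquad(B\to\infty).
\]
If $B=B_N$ tends to infinity slowly enough, the matrix $U=\theta_B(S_K)$ therefore satisfies
\[
\|U\|\leq B,\qquad\|U-S_K\|_2=o(1/B),\qquad\tau(U^4)\leq\kappa+o(1).
\]
Put $W_k=\E_kU$ and $U_k=W_k-W_{k-1}$. Then $W_K=U$, $\|W_k\|\leq B$ and $\|U_k\|\leq2B$. The norms $\|W_k\|_4$ and $\|U_k\|_4$ are bounded, and
\begin{equation}\label{WS}
\|W_k-S_k\|_2=o(1/B),\qquad\|U_k-Y_k\|_2=o(1/B).
\end{equation}
For $0\leq l<k$ we get from (\ref{HY}) and (\ref{WS})
\begin{equation}\label{prod}
\|W_lU_k-S_lY_k\|_2\leq B\|U_k-Y_k\|_2+\|(W_l-S_l)Y_k\|_2=o(1).
\end{equation}
Because $\tau(W_{k-1}^3U_k)=0$, we have
\begin{equation}\label{quart}
\tau(W_k^4)-\tau(W_{k-1}^4)=4\|W_{k-1}U_k\|_2^2+2\tau\big((W_{k-1}U_k)^2\big)+4\tau(W_{k-1}U_k^3)+\tau(U_k^4).
\end{equation}

\emph{The first term.} By (\ref{prod}) it equals $4\tau(S_{k-1}^2V_k)+o(1)$. Consider
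\[
H=S_{k-1}^2-Q_{k-1}=\sum_{l<k}(S_{l-1}Y_l+Y_lS_{l-1})+\sum_{l<k}(Y_l^2-V_l).
\]
The rows of each $S_l$ have length at most $C$. Hence $\tr|H|\leq C$, and by Lemma \ref{cov}(d) the entries of the first sum tend to zero in mean square, uniformly. Each entry of the second sum is a martingale with at most $K$ increments, each of size $O(1/K)$. Thus $[H]\leq CK^{-1/2}+o(1)$, and Lemma \ref{cov}(c) gives $|\tau(HV_k)|\leq CK^{-3/2}+o(1)$. Furthermore
\[
4\sum_k\tau(Q_{k-1}V_k)=2\tau(Q_K^2)-2\sum_k\tau(V_k^2),\qquad\tau(Q_K)=\tau(S_K^2)=1+o(1).
\]
By Lemma \ref{cov}(a) we conclude that
\begin{equation}\label{first}
4\sum_k\|W_{k-1}U_k\|_2^2=2+2\|Q_K-I\|_2^2+O(K^{-1/2})+o(1).
\end{equation}

\emph{The second term.} By (\ref{prod}) it equals $2\tau(S_{k-1}\Phi_k(S_{k-1}))+o(1)$. This is $o(1)$ by Lemma \ref{cov}(b), since $[S_{k-1}]\leq CN^{-1/2}$.

\emph{The third term.} Here we use the position of the strips. For $1\leq a\leq K$ let $P_a$ be the coordinate projection onto the indices in $(N(a-1)/K,Na/K]$. If $|a+b-2k|>1$, then $P_aY_kP_b=0$, and so by (\ref{WS})
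\[
\|P_aU_kP_b\|_4^2\leq2B\|P_aU_kP_b\|_2=o(1).
\]
In the same way $\|W_0\|_4=o(1)$. For $1\leq l<k$ expand
\[
\tau(U_lU_k^3)=\sum_{a,b,c,d}\tau(P_aU_lP_bU_kP_cU_kP_dU_kP_a).
\]
By H\"older's inequality a summand is $o(1)$ unless $a+b$ is within $1$ of $2l$ and each of $b+c$, $c+d$, $d+a$ is within $1$ of $2k$. As $a+b=(b+c)-(c+d)+(d+a)$, this forces $l\geq k-2$. By (\ref{prod}) and (\ref{HY}),
\[
\|U_lU_k\|_2=\|Y_lY_k\|_2+o(1)\leq C/K+o(1).
\]
Since $W_{k-1}=W_0+U_1+\dots+U_{k-1}$, it follows that
\[
4|\tau(W_{k-1}U_k^3)|\leq\frac CK\tau(U_k^4)^{1/2}+o(1)\leq\frac12\tau(U_k^4)+\frac C{K^2}+o(1).
\]

We sum (\ref{quart}) over $k$ and insert (\ref{first}) and the last two estimates. This gives
\[
\kappa\geq2+2\|Q_K-I\|_2^2+\frac12\sum_k\tau(U_k^4)-CK^{-1/2}-o(1).
\]
For real $t,t'$ we have $\psi(t)\leq16t'^4+4(t-t')^2$, as is seen by distinguishing whether $|t'|\geq|t|/2$. By the Hoffman--Wielandt inequality and (\ref{WS}), $\Lambda^2\leq16\sum_k\tau(U_k^4)+o(1)$. This proves the lemma.\eop

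We can now prove Theorem \ref{T1}. There is nothing to show if $\kappa=\int t^4d\mu$ is infinite. Otherwise Lemma \ref{nec} with $K\to\infty$ gives $\kappa\geq2$. We insert Lemma \ref{nec} into Lemma \ref{suff} and let first $N\to\infty$ and then $K\to\infty$. Along the subsequence we obtain
\[
\limsup_{N\to\infty}\E|\zeta_N(z)-\zeta(z)|^2\leq C(\kappa-2)\qquad(\operatorname{Im}z\geq\eta_0).
\]
If $\kappa=2$, the continuity theorem for Stieltjes transforms shows that $\mu_N\to\sigma$ in probability along the subsequence, and hence $\mu=\sigma$. Conversely $\sigma$ has fourth moment $2$. The criterion for the full sequence follows by tightness. Under (\ref{four}) the function $t^2$ is uniformly integrable, so every limit point has second moment $1$ and fourth moment at most $2$.\eop

\section{Proof of Theorem \ref{T2}}\label{S4}

Suppose first that $f$ is a trigonometric polynomial, so that $p=f$ for large $N$. We estimate $\Lambda$ and $\|Q_K-I\|_2$ and apply Lemma \ref{suff}.

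Write $X^{(k)}=\sum_j\hat f(j)Z_{k,j}$, where
\[
Z_{k,j}(n,m)=N^{-1/2}e(j_1M_{n+m,1}x_1+j_2M_{|n-m|,2}x_2)\mathbf 1_{n+m\in I_k}.
\]
As $j_1j_2\neq0$, the number $N^3\|Z_{k,j}\|_4^4$ counts the solutions of (\ref{L4}) for which $n+m$, $n'+m$, $n+m'$ and $n'+m'$ all lie in $I_k$. At most $2N(2N/K)^2$ of these have $n=n'$ or $m=m'$. The others number at most $L_4(N)$ for all $k$ together. By the triangle inequality and (\ref{YX}),
\begin{equation}\label{LL}
\Lambda^2\leq\sum_k\|Y_k\|_4^4\leq C\big(K^{-1}+L_4(N)/N^3\big).
\end{equation}

By (\ref{osc}) we have $\|Q_K-\sum_k\Phi_k^\res(I)\|_2\leq CK\eps$. The entries of $\Phi_k^\res(I)$ consist of terms of (\ref{kernel}) with $m=m'$. Resonance forces $j_1$ and $j_1'$ to have opposite signs. If $j_1'=-j_1$, then $n'=n$ by Lemma \ref{reso}(i), and resonance of $\nu_2$ then means $j_2'=-j_2$. Since $\sum_j|\hat f(j)|^2=1$, these terms add up over $k$ to the diagonal matrix with entries
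\[
N^{-1}|\{m\leq N:n+m\in I_1\cup\dots\cup I_K\}|=1+O(K\eps^2).
\]

\emph{Part (i).} For $f=f_0$ there are no other terms, so $\|Q_K-I\|_2\leq CK\eps$. We take $K=\lfloor\eps^{-1/4}\rfloor$. Lemma \ref{suff} and (\ref{LL}) give
\[
\E|\zeta_N(z)-\zeta(z)|^2\leq C\big(\eps^{1/4}+L_4(N)/N^3\big)\qquad(\operatorname{Im}z\geq\eta_0).
\]
This proves the first assertion. Under the stronger hypotheses the right-hand side is at most a negative power of $N$ for large $N$. By the Borel--Cantelli lemma, applied to countably many $z$, we get $\mu_{N_r}\to\sigma$ almost surely along $N_r=r^\gamma$, where $\gamma$ is a large integer. For $N_r\leq N<N_{r+1}$ pad $X_{N_r}$ with zeros to an $N\times N$ matrix $\tilde X$. Since $f_0$ is bounded, $\tr(X_N-\tilde X)^2\leq C(N-N_r)/N\to0$. The Hoffman--Wielandt inequality gives the second assertion.

\emph{Part (ii).} Fix $K$, $k$ and $j,j'$ with $j_1j_1'<0$ and $|j_1|\neq|j_1'|$. Let $H$ be the corresponding part of $\Phi_k^\res(I)$. Then
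\[
H(n,n')=\frac{\hat f(j)\hat f(j')}N\,\E_{k-1}\sum_me(\nu_1x_1+\nu_2x_2),
\]
where the sum has $t(n,n')$ terms and $\sum_{n'}t(n,n')\leq N$ by Lemma \ref{reso}(i). In this sum any value of $\nu_1$ occurs at most $L_2(2N,|j_1'|,|j_1|)$ times. By orthogonality,
\[
\|H\|_2^2\leq\frac C{N^3}\sum_{n,n'}t(n,n')\,L_2(2N,|j_1'|,|j_1|)=o(1).
\]
Only finitely many $k,j,j'$ occur, so $\|Q_K-I\|_2\to0$ for fixed $K$. Lemma \ref{suff} and (\ref{LL}), with $N\to\infty$ and then $K\to\infty$, give the semicircle law.

A general $f$ with (\ref{f}) is a limit in $L^2$ of trigonometric polynomials $\tilde f$ with (\ref{f}). The corresponding matrices satisfy $\|X_N-\tilde X_N\|_2=\|f-\tilde f\|_{L^2}$ for every $N$. The assertion follows from the Hoffman--Wielandt inequality.

\emph{Part (iii).} Write $M_s=M_{s,1}$. At the cost of a factor $4$ we count only solutions with $h=n-n'>0$ and $h'=m-m'>0$. With $s=n+m$ the first coordinate of (\ref{L4}) reads
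\begin{equation}\label{second}
M_s-M_{s-h}=M_{s-h'}-M_{s-h-h'} .
\end{equation}
If the sequence is strictly convex from some index on, then $s-h-h'=n'+m'$ must be bounded. Hence $L_4(N)=O(N^2)$.

Under (\ref{erd}) there is an integer $\ell=o(\sqrt N)$ with $M_{r+1}/M_r\geq q:=1+1/\ell$ for all $r\leq2N$. Equation (\ref{second}) is symmetric in $h$ and $h'$, so let $h\leq h'$. Division by $M_s$ gives $1-q^{-h}\leq q^{-h'}\leq q^{-h}$. Since $q^\ell\geq2$, it follows that $h\leq\ell$. Then $1-q^{-h}\geq h/(2\ell)$, and so $h'\leq\ell\log_2(2\ell/h)$. Summing over $h$ we find $O(\ell^2)$ possible pairs $(h,h')$. Thus $L_4(N)=O(N^2\ell^2)=o(N^3)$.\eop

\section{Examples}

Sections \ref{exH} and \ref{exR} apply Theorem \ref{T2}. Sections \ref{exE} and \ref{exP} prove Theorem \ref{T3}.

\subsection{Hadamard lacunary sequences}\label{exH}

Sequences with (\ref{had}) are admissible and satisfy (\ref{erd}). Write $M_n=M_{n,1}$. The Diophantine hypothesis of \cite[Theorem 1.1]{L14} implies the following for some $C,\delta>0$ and $\lambda=2q^{CN^{1-\delta}}$. For fixed $a,b$ there are only $o(N)$ pairs $n<n'\leq N$ with $|aM_{n'}-bM_n|<M_n/\lambda$.

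We check that this gives $L_2(N,a,b)=o(N)$. The equation $aM_{n+h}-bM_n=\nu$ has at most one solution if $h=0$. By symmetry we may therefore assume $h>0$. By hypothesis $o(N)$ solutions have $M_n>\lambda|\nu|$. By (\ref{had}) only $o(N)$ indices satisfy $|\nu|/(2b)\leq M_n\leq\lambda|\nu|$. All other solutions have $|\nu|/2\leq aM_{n+h}\leq2|\nu|$, so their number is bounded. Thus for the sequences considered in \cite{L14} the semicircle law holds in probability for every $f$ with (\ref{f}).

\subsection{Sequences of subexponential growth}\label{exR}

Let the first sequence be
\[
M_n=\lfloor\exp((n+n_0)^\beta)\rfloor\quad(0<\beta<1)\qquad\textnormal{or}\qquad M_n=\lfloor\exp((\log(n+n_0))^\gamma)\rfloor\quad(\gamma>3),
\]
with $n_0$ large, and let the second be any admissible sequence. Then the semicircle law holds for every $f$ with (\ref{f}).

Indeed, the first sequence is strictly convex and $\log(M_{n+1}/M_n)\sim\rho(n)$, where $\rho(n)=\beta n^{\beta-1}$ or $\rho(n)=\gamma(\log n)^{\gamma-1}/n$. So it is admissible, and it remains to bound $L_2$. Fix $a\neq b$ and $\delta>0$. As before let $h>0$. Consider the solutions of $aM_{n+h}-bM_n=\nu$ with $\delta N\leq n\leq N-h$, and let $n_1$ be the least of them. Then $|\nu|\leq(a+b)M_{n_1+h}$. Solutions with $n\geq n_1+\delta N$ therefore have $\nu=o(M_{n+h})$, that is,
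\[
\log(M_{n+h}/M_n)=\log(b/a)+o(1),
\]
uniformly in $n,h,\nu$. Since $N\rho(N)\to\infty$, this forces $h=o(N)$ and then $h\rho(n)=\log(b/a)+o(1)$. Any two such solutions have $\rho(n)/\rho(n')\to1$, hence $|n-n'|=o(N)$. So $L_2(N,a,b)\leq2\delta N+o(N)$ for every $\delta>0$.

\subsection{The critical gap}\label{exE}

We prove Theorem \ref{T3}(i). Let $b=8c$, $M_0=1$ and $M_{n+1}=M_n+2^{\lfloor b\sqrt n\rfloor}$. For $n\geq1$,
\[
M_n\leq1+\int_0^n2^{b\sqrt u}\,du\leq\frac{4\sqrt n}b2^{b\sqrt n}.
\]
Hence $M_{n+1}/M_n\geq1+c/\sqrt n$, and the sequence is admissible. Suppose that $\bar\mu_N\to\sigma$ along a subsequence. By Lemma \ref{nec},
\begin{equation}\label{contra}
\limsup_{N\to\infty}\Lambda^2\leq CK^{-1/2}\qquad\textnormal{for every }K.
\end{equation}

Cut $\{1,\ldots,N\}$ into intervals of length $\ell=\lfloor\delta\sqrt N\rfloor$, the last one possibly shorter. This cuts each matrix $H$ into $\lceil N/\ell\rceil^2$ blocks $H_{uv}$. Call a block \emph{good} if on it $n+m$ stays in a single $I_k$ and both $M_{n+m}$ and $M_{|n-m|}$ are affine functions of $(n,m)$. The increment of $(M_n)$ changes at no more than $b\sqrt{2N}$ indices $r\leq2N$. The blocks meeting a given line $n+m=r$, $n-m=\pm r$ or $n=m$ contain at most $CN\ell$ entries. The blocks on which $n+m$ takes a value outside all $I_k$ contain at most $CK(g+\ell)N=o(N^2)$ entries. So we can fix $\delta>0$, depending only on $c$, such that for every $K$ and all large $N$ the good blocks contain at least $N^2/2$ entries.

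On a good block $X_N$ is a sum of four exponentials with affine phases, and therefore has rank at most $4$. Let $k$ be the index of its strip and let $\|\cdot\|_{\mathrm{HS}}$ be the unnormalised Hilbert--Schmidt norm. Projecting onto the range of the block and using (\ref{YX}), we get
\begin{equation}\label{block}
\|(X_N)_{uv}\|_{\mathrm{HS}}\leq2\|(Y_k')_{uv}\|+\|(Y_k'')_{uv}\|_{\mathrm{HS}}+O(N^{-9}).
\end{equation}
Every matrix satisfies
\[
\Tr(HH^*)^2\geq\sum_u\Tr\Big(\sum_vH_{uv}H_{uv}^*\Big)^2\geq\sum_{u,v}\|H_{uv}\|^4 .
\]
We square (\ref{block}), sum over the good blocks, take expectations and divide by $N$. By (\ref{Lambda}) and the Cauchy--Schwarz inequality,
\[
\frac12\leq\frac CN\Big\lceil\frac N\ell\Big\rceil(N\Lambda^2)^{1/2}+C\Lambda^2+o(1)\leq\frac{C\Lambda}\delta+C\Lambda^2+o(1).
\]
For large $K$ this contradicts (\ref{contra}).\eop

\subsection{Polynomial growth}\label{exP}

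We prove Theorem \ref{T3}(ii). Let $M_{n,1}=10^n$. With $b=2c$ define the second sequence by $M_{0,2}=1$, $M_{1,2}=2$ and
\[
M_{n+1,2}-2M_{n,2}+M_{n-1,2}=2^{\lfloor b\log_2n\rfloor}\qquad(n\geq1).
\]
The right-hand side lies between $n^b/2$ and $n^b$. Summation gives
\[
M_{n+1,2}/M_{n,2}\geq1+\frac{b+2+o(1)}{2n},
\]
so both sequences are strictly convex and have the required gaps.

Put $\alpha_s=\sqrt2\cos(2\pi10^sx_1)$ and $\beta_d=\sqrt2\cos(2\pi M_{d,2}x_2)$. For a closed walk $n_1,\ldots,n_r,n_{r+1}=n_1$ let $s_t=n_t+n_{t+1}$ and $d_t=|n_t-n_{t+1}|$. Then
\[
\tau(X_N^r)=N^{-1-r/2}\sum_{n_1,\ldots,n_r}\E\Big[\prod_{t=1}^r\alpha_{s_t}\Big]\,\E\Big[\prod_{t=1}^r\beta_{d_t}\Big],
\]
and all the expectations are non-negative and bounded. For $r\leq8$ a relation $\sum_t\pm10^{s_t}=0$ requires each value of $s_t$ to occur an even number of times. As $n_1$ and the $s_t$ determine the walk, $\tau(X_N^8)$ is bounded. For $r=4$ we always have $s_1+s_3=s_2+s_4$, so only walks with $n_1=n_3$ or $n_2=n_4$ contribute. All but $O(N^2)$ of these contribute exactly $1$. Hence $\tau(X_N^4)\to2$.

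Now let $r=6$. There are $(5+o(1))N^4$ walks which traverse each edge of a tree with three edges twice, and each contributes at least $1$. We exhibit further contributing walks. The second difference of $(M_{n,2})$ changes at most $b+1$ times in $[N/4,N/2]$. So there is $\delta>0$ such that, for large $N$ and some integer $d=d(N)$, the sequence agrees with a quadratic polynomial on $[d-2\delta N,d+2\delta N]\subset[N/4,N/2]$. Choose $n_1,n_3,n_5\in[1,\delta N]$ and $n_2\in[d,d+\delta N]$, and set
\[
n_4=n_1+n_2-n_5,\qquad n_6=n_2+n_3-n_5 .
\]
Then $s_{t+3}=s_t$ for $t=1,2,3$, so $\E\prod_t\alpha_{s_t}\geq1$. Each $d_t$ is a vertex of even index minus a vertex of odd index, and lies in the interval above. Therefore $\sum_t(-1)^td_t=0$. Moreover
\[
\sum_{t=1}^6(-1)^td_t^2=\sum_{t=1}^6(-1)^t\big(2n_t^2+2n_{t+1}^2-s_t^2\big)=0 .
\]
It follows that $\sum_t(-1)^tM_{d_t,2}=0$, and so $\E\prod_t\beta_{d_t}\geq1/4$. All but $O(N^3)$ of these walks have six distinct vertices and were not counted before. Hence
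\[
\liminf_{N\to\infty}\tau(X_N^6)\geq5+\delta^4/4 .
\]
Since the eighth moments are bounded, every weak limit point of $(\bar\mu_N)$ has second moment $1$, fourth moment $2$ and sixth moment greater than $5$. It is therefore different from $\sigma$.\eop

\end{document}
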